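# Simple Genetic Operators are Universal Optimizers (and Crossover is Worth a Logarithm)

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how fast simple genetic operators can optimize when the encoding may be chosen freely. Expressive encodings are known to let one application of such an operator sample any distribution of phenotypes. Here universality is proved for entire runs. Every algorithm that makes $T$ fitness comparisons is simulated, with high probability, in $O(T\log T)$ evaluations by the ordinary (1,2)-EA with single-point mutation. The run starts from the all-zero genome, and the encoding does not depend on the fitness function.

Nearly all of this overhead is unavoidable. On LeadingOnes with a hidden $n$-bit target, evolution by any fixed additive mutation operator needs $\Omega(n\log n/\log\log n)$ evaluations, whatever the encoding, genome length, population size, and selection rule. Given the same freedom, uniform crossover needs $O(n)$ evaluations, and it simulates every comparison algorithm with constant overhead. With a constant number of survivors and $\log^3 n\le\lambda\le n^{1/20}$ offspring per generation, the bounds for this problem match: crossover is faster than mutation by a factor $\Theta(\log n/\log\lambda)$.

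**Keywords:** genetic algorithms, expressive encodings, crossover, black-box complexity

## 1 Introduction

An evolutionary algorithm (EA) can be made more capable by elaborating its operators, or by elaborating the encoding that turns genotypes into solutions. Meyerson, Qiu, and Miikkulainen [15] argued for the second route. They showed that under an *expressive encoding*, suitably chosen parents produce any desired distribution of child phenotypes in one mutation or crossover. They also gave three problems on which such encodings yield large speed-ups.

Their work raises two questions. Can the power of one step be used over a whole run, in which the parents come from selection rather than from a designer? And does crossover have an inherent advantage over mutation, as the sizes of their constructions suggested?

This paper answers both questions in terms of running time. Known simulations of algorithms by evolution, such as Feldman's [6] in Valiant's model [18], use a purpose-built mutation operator. Known runtime advantages of crossover, such as those in [3, 10], fix the representation, so a better encoding might let mutation catch up. Here the operators are fixed and the encoding is free. There are three results:

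- **Universality.** Every comparison-based optimizer can be turned into an encoding for the (1,2)-EA, at the price of a logarithmic factor.
- **A limit on all encodings.** No encoding reduces this factor by more than a $\log\log$ term. The cause is that mutations commute, so a genome does not record the order in which they occurred.
- **The advantage of crossover.** When selection is unrestricted, uniform crossover removes the factor, whereas mutation still pays it.

## 2 Conceptual Framework

This section fixes the encodings, operators, and selection rules to be compared. Logarithms are to base two.

### 2.1 Encodings

An *encoding* $E:X\to Y$ maps genotypes to phenotypes, which are scored by an unknown fitness function $f:Y\to\mathbb R$. A known function can be made easy by re-encoding it [13]. Encodings in this paper are therefore chosen before $f$ and have no access to it.

### 2.2 Genetic Operators

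On $X=\{0,1\}^L$, *single-point mutation* flips one uniformly random bit. *Uniform crossover* copies each bit from one of two parents, chosen by an independent fair coin.

More generally, an *additive mutation* on a countable abelian group $X$ maps $x$ to $x+\xi$, where $\xi$ is drawn afresh from a fixed distribution $\nu$. Examples are single-point mutation, standard bit mutation at any fixed rates, heavy-tailed mutation, and discretized Gaussian noise on network weights.

### 2.3 Selection

The $(1,\lambda)$*-EA* starts from $0^L$. In each generation it creates $\lambda$ independent single-point mutants of its parent. The fittest mutant becomes the next parent, with ties broken uniformly at random. Comma selection is used because elitism can make easy problems exponentially hard [5].

A *breeder* is an algorithm with unrestricted selection. It starts with *founder* genotypes chosen independently of $f$, obtains new genotypes only through its operator, and learns about $f$ only by evaluating its genotypes. It may inspect genotypes, remember everything, and choose parents by any rule. Every offspring costs one evaluation, even if it is discarded. An *asexual breeder* uses an additive mutation, and a *crossover breeder* uses only uniform crossover.

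A breeder has $\lambda$ *offspring and* $\mu$ *survivors* if in each generation it evaluates one batch of at most $\lambda$ genotypes and then keeps at most $\mu$ individuals, old or new. This includes the usual $(\mu+\lambda)$ and $(\mu,\lambda)$ schemes.

## 3 Simulation by Encodings

A *comparison algorithm* $A$ with $T$ comparisons assigns a pair of phenotypes $(y_h,y'_h)$ to every history $h\in\{-1,0,1\}^{<T}$. The answer $\operatorname{sgn}(f(y_h)-f(y'_h))$ is then appended to $h$. After $T$ answers, $A$ outputs a phenotype $y_h$. Rank-based genetic algorithms, evolution strategies, and estimation-of-distribution algorithms all have this form once their random seed is fixed. For a randomized algorithm, the seed is drawn in advance and made part of the encoding.

**Definition 1 (Simulation).** A run of an EA *simulates* $A$ on $f$ if it evaluates the pairs that $A$ compares on $f$, one pair after another, and then the output of $A$. Other evaluations may occur in between.

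Expressivity in the sense of [15] asks that suitable parents exist. Simulation asks that evolution reach them, $T$ times in succession, and the same encoding must work for every $f$.

## 4 Universality of Mutation and Crossover

This section first isolates the mechanism by which selection writes to a genome, and then builds the general simulations. Appendix A contains the full proofs.

### 4.1 Special Case: A Ratchet

Suppose $f(y)>f(y')$, and let the genome be so long that repeated hits on a position can be ignored. Map $x$ to $y$ if its right half has an even number of ones, and to $y'$ otherwise. Each generation of the (1,2)-EA then ends with even parity with probability $3/4$, independently of the past.

The selected mutation lies in the left half exactly when the parity does not change. From the second generation on, this has probability $(3/4)^2+(1/4)^2=5/8$. Ones therefore accumulate faster on the left, although no genotype is rewarded for having them there. As in a Brownian motor [17], a single fitness difference drives unlimited motion in a direction that the encoding chooses.

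### 4.2 General Case: Universal Simulation

**Theorem 4.1.** *Let $A$ make $T\ge2$ comparisons, and let $0<\delta\le1/2$. There is an encoding of genome length $\mathrm{poly}(T/\delta)$ such that, for every $f$, the (1,2)-EA simulates $A$ within $O(T\log(T/\delta))$ evaluations with probability at least $1-\delta$. The encoding is computable in time $\mathrm{poly}(T/\delta)$ plus the time to replay $A$ on a given history.*

*Proof sketch.* The number of ones serves as a clock. One ratchet, driven by the pair currently being compared, records the answer in a small sensor. A second ratchet, driven by any earlier pair of unequal fitness, copies the answers into error-corrected registers and keeps repairing them. Recent answers are held in small registers that mutate quickly, and older answers in large registers that mutate slowly. The encoding reads the answers and replays $A$. ∎

Every bit of the genome is mutable, and selection sees nothing but fitness. The function $f$ may have plateaus, or take only two values.

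**Theorem 4.2.** *For every $A$ with $T$ comparisons, there are an encoding of genome length $\mathrm{poly}(T)$ and a crossover breeder that simulate $A$ on every $f$ in $O(T)$ expected evaluations. The breeder has founders $0^L$ and $1^L$ and keeps four survivors.*

*Proof sketch.* Crossover changes only positions where the parents differ, and each backcross halves their number. Regions of geometrically increasing size therefore become fixed one after another, and each can record an answer as it does. After about $\log T$ answers, $O(\log T)$ further backcrosses transfer one chosen bit from $1^L$ into an archive. The position of that bit records the whole batch. ∎

Multi-parent operators were used to emulate memory by Doerr and Winzen [4], with specially designed operators. Theorem 4.2 uses only uniform crossover, but its selection rule inspects genotypes. The next section grants mutation the same freedom.

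## 5 Convergence under the Best Encoding

This section shows that the difference between Theorems 4.1 and 4.2 is a property of the operators. Appendix B contains the full proofs.

### 5.1 Problem Setup

**Problem 1. Hidden Prefix Challenge (HPC).** A target $z\in\{0,1\}^n$ is drawn uniformly at random. The fitness of $y\in\{0,1\}^n$ is the length of the longest common prefix of $y$ and $z$. One further phenotype $\bot$ has fitness $-1$. The goal is to evaluate $z$.

This is LeadingOnes on $n+1$ bits with the first target bit known. It can be solved with $n$ comparisons, so Theorem 4.1 solves it in $O(n\log n)$ evaluations. With the direct encoding, unbiased mutation-based algorithms need $\Omega(n^2)$ [12].

Limits that hold for every encoding have been derived from the rate at which selection supplies information [9, 20]. Sexual reproduction is also known to raise the information gained per generation [14] and the information that can be maintained against mutation [19]. On HPC, counting information gives only $\Omega(n)$ evaluations, which crossover attains. A separation needs a different argument.

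### 5.2 Bounds for Mutation and Crossover

**Theorem 5.1.** *Take any encoding and any asexual breeder with at most $n^2$ founders. With probability at least $1-2^{-\sqrt n}$:*

1. *it needs $\Omega(n\log n/\log\log n)$ evaluations to solve HPC;*
2. *if it has $\lambda$ offspring and $O(1)$ survivors, where $\log n\le\lambda\le n^{1/20}$, it needs $\Omega(n\log n/\log^2\lambda)$ generations.*

*The constants do not depend on the encoding, the group $X$, or the distribution $\nu$.*

*Proof sketch.* A genotype is determined by its founder and the unordered multiset of mutations in its ancestry. Mix this multiset with $m$ unselected mutations. The noise hides almost everything about the most recent $m/\mathrm{polylog}\,n$ target bits, yet it destroys only $O(m\log n)$ bits in total. Thus, as a target bit ages, its record must be strengthened to withstand more and more noise. A chain-rule argument shows that the same selection effort cannot pay for two noise scales. In part 1 there are $\Omega(\log n/\log\log n)$ scales, and each costs $\Omega(n)$. ∎

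The division into time scales follows the chronogram and information-transfer methods for data structures [7, 16]. The use of nested noisy observers resembles the converse for priority encoding transmission [1].

Part 2 is attained without any special selection rule.

**Theorem 5.2.** *For $\log^3n\le\lambda\le n^{1/20}$, there is an encoding of polynomial genome length under which the $(1,\lambda)$-EA solves HPC in $O(n\log n/\log^2\lambda)$ generations with probability $1-o(1)$.*

*Proof sketch.* One generation can select a mutation that carries $\Theta(\log\lambda)$ chosen bits. Learned bits are stored in registers, which are merged $\lambda^{\Theta(1)}$ at a time. Each bit is rewritten $O(\log n/\log\lambda)$ times. ∎

**Theorem 5.3.** *For $1\le\lambda\le n$, there is an encoding of polynomial genome length under which a crossover breeder with $\lambda$ offspring and four survivors solves HPC in $O(n/\log(2\lambda))$ expected generations. Every algorithm that evaluates batches of size $\lambda$ needs $\Omega(n/\log(2\lambda))$ batches to succeed with probability $1/2$.*

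*Proof sketch.* Run $\Theta(\log(2\lambda))$ copies of the construction for Theorem 4.2 side by side in one genome. Conversely, one batch extends the known prefix by $O(\log(2\lambda))$ bits in expectation. ∎

Together, these theorems give the cost of solving HPC with probability $1/2$ under the best encoding and selection rule:

| Operator | Evaluations, any population | Generations, $O(1)$ survivors, $\log^3n\le\lambda\le n^{1/20}$ |
|---|---|---|
| Additive mutation | $\Omega(n\log n/\log\log n)$ and $O(n\log n)$ | $\Theta(n\log n/\log^2\lambda)$ |
| Uniform crossover | $\Theta(n)$ | $\Theta(n/\log\lambda)$ |

No other problem gives a much larger separation when cost is counted in comparisons. By Theorem 4.1, whatever a genetic algorithm achieves with $T$ comparisons, mutation achieves with $O(T\log T)$.

## 6 Discussion and Future Work

*Biological Interpretation.* Crossover is usually credited with combining discoveries from different lineages. In HPC the discoveries must be made one after another, and the advantage has another source. Crossover confines variation to the sites where the parents differ, so the population controls where the next change occurs.

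*Theory.* The bounds on generations are tight, but a factor $\log\log n$ remains open for evaluations. Theorem 5.1 also requires a fixed additive mutation. It does not cover adaptive mutation rates or insertions, and some such restriction is necessary: an operator that appends a random bit solves HPC in $O(n)$ evaluations. It is also open whether Theorem 4.2 holds with selection on fitness alone.

*Practice.* The constructions have large constants and long genomes, and they are not proposed as practical optimizers. They do show that a superlogarithmic advantage of a comparison algorithm over the (1,2)-EA can always be removed by changing the representation.

*Open-ended Evolution.* The clock in Theorem 4.1 consumes the zeros of the initial genome, so the horizon $T$ is fixed in advance. Whether the same overhead is possible from a uniformly random genome, and for an unlimited time, remains open.

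## 7 Conclusion

With a suitable encoding, two mutants and a fitness comparison per generation are enough to carry out any comparison-based optimizer. The price is a logarithmic factor, and no encoding of additive mutation avoids more than a $\log\log$ part of it. Uniform crossover can avoid it entirely, which gives crossover an advantage that survives every change of representation.

## References

1. A. Albanese, J. Blömer, J. Edmonds, M. Luby, M. Sudan. Priority encoding transmission. *IEEE Trans. Inf. Theory* 42, 1996.
2. J. L. Bentley, J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms* 1, 1980.
3. B. Doerr, D. Johannsen, T. Kötzing, P. K. Lehre, M. Wagner, C. Winzen. Faster black-box algorithms through higher arity operators. *FOGA*, 2011.
4. B. Doerr, C. Winzen. Reducing the arity in unbiased black-box complexity. *GECCO*, 2012.
5. C. Doerr, J. Lengler. Introducing elitist black-box models. *Evolutionary Computation* 25, 2017.
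6. V. Feldman. Evolvability from learning algorithms. *STOC*, 2008.
7. M. Fredman, M. Saks. The cell probe complexity of dynamic data structures. *STOC*, 1989.
8. B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14, 1982.
9. M. Hledík, N. Barton, G. Tkačik. Accumulation and maintenance of information in evolution. *PNAS* 119, 2022.
10. T. Jansen, I. Wegener. The analysis of evolutionary algorithms: A proof that crossover really can help. *Algorithmica* 34, 2002.
11. J. Justesen. A class of constructive asymptotically good algebraic codes. *IEEE Trans. Inf. Theory* 18, 1972.
12. P. K. Lehre, C. Witt. Black-box search by unbiased variation. *Algorithmica* 64, 2012.
13. G. E. Liepins, M. D. Vose. Representational issues in genetic optimization. *J. Exp. Theor. Artif. Intell.* 2, 1990.
14. D. J. C. MacKay. *Information Theory, Inference, and Learning Algorithms*, Chapter 19. Cambridge University Press, 2003.
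15. E. Meyerson, X. Qiu, R. Miikkulainen. Simple genetic operators are universal approximators of probability distributions (and other advantages of expressive encodings). *GECCO*, 2022. arXiv:2202.09679.
16. M. Pătraşcu, E. D. Demaine. Logarithmic lower bounds in the cell-probe model. *SIAM J. Comput.* 35, 2006.
17. P. Reimann. Brownian motors: Noisy transport far from equilibrium. *Physics Reports* 361, 2002.
18. L. G. Valiant. Evolvability. *J. ACM* 56, 2009.
19. C. Watkins. Selective breeding analysed as a communication channel. *SYNASC*, 2008.
20. R. P. Worden. A speed limit for evolution. *J. Theor. Biol.* 176, 1995.

## A Proofs for Section 4

One external result is used. It follows from [11] by padding with zeros.

**Good codes.** *There are constants $c_0\in\mathbb N$ and $\zeta\in(0,1)$ such that, for every $\ell$, some binary linear code maps $\ell$ bits to $c_0\ell$ bits and corrects any $\zeta c_0\ell$ errors. Encoding and decoding take polynomial time.*

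### Proof of Theorem 4.1

*Labels.* The construction uses a set of *cells*. Cell $c$ has weight $w_c$, and the weights sum to at most a small constant $\eta$. Each genome position carries a label $(c,\beta,\rho)$. For a uniformly random position, the three components are independent:

- $c$ equals each cell with probability given by its weight, and is "none" otherwise;
- $\beta\in\{\pm1\}$ has mean $0$;
- $\rho\in\{\pm1\}$ has mean $1/2$.

The *value* of a cell is the parity of the number of ones at its positions.

The encoding depends only on the number of ones with each label. Until the last paragraph of the proof, consider the idealized process in which every mutation draws an independent label and increases its count by one. Offspring in generation $t$ then have exactly $t$ ones, so the encoding knows $t$.

*Rounds.* A *round* lasts four generations. It is specified by a set of cells called its *bank*, a target bit for each of them, and a pair of phenotypes $(y,y')$. Put $\sigma=\operatorname{sgn}(f(y)-f(y'))$. Let $V(x)$ count the bank cells that differ from their targets, and let $M(x)$ count the ones at positions of bank cells. Define
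$$\alpha(x)=\prod_{p:\,x_p=1}\rho_p,\qquad \varphi(x)=(-1)^{\lfloor (M(x)+V(x))/2\rfloor}\prod_{p:\,x_p=1,\ c_p\notin\text{bank}}\beta_p .$$
A mutation multiplies $\alpha$ by $\rho$ and multiplies $\varphi$ by a sign $s$. Here $s=1$ if it moves a bank cell to its target, $s=-1$ if it moves one away, and $s=\beta$ otherwise. At every genotype, the mean $\bar s$ of $s$ satisfies $|\bar s|\le\eta$.

In the four generations of the round, the *color* $\chi$ of an offspring is $\alpha$, $\alpha$, $\varphi$, and $\alpha\varphi$, respectively. Its phenotype is $y$ if $\chi=1$ and $y'$ if $\chi=-1$. A cell has *type* $1$ if it is in the bank and off target, type $-1$ if it is in the bank and on target, and type $0$ otherwise.

**Lemma A.1.** *Given the past, the mutation selected in generation $k$ of a round hits a cell $c$ of type $\tau$ with probability $w_cF_k^\tau$, where $F_k^\tau\in[0,2]$ does not depend on $c$. From every starting genotype,*
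$$\sum_{k=1}^4\mathbb E F_k^\tau=4+\tau\theta+O(\eta),$$
*where $\theta=0$ if $\sigma=0$, and $\sigma\theta\ge5/256$ otherwise.*

*Proof.* Let $\bar\chi$ be the mean color of a mutant of the current parent. A mutant of color $\chi$ beats an independent mutant with probability $\frac12+\frac\sigma4(\chi-\bar\chi)$. Relative to a random label, the selected label therefore has density
$$1+\tfrac\sigma2(\chi-\bar\chi).\tag{1}$$
In particular, the selected color has mean $\bar\chi+\frac\sigma2(1-\bar\chi^2)$. Write $\alpha_k,\varphi_k$ for the values after generation $k$.

For $k=1,2$, the density (1) depends only on $\rho$. Hence $F_k^\tau=1$ and $\mathbb E\varphi_2=O(\eta)$. Also $\mathbb E\alpha_k=\frac12\mathbb E\alpha_{k-1}+\frac38\sigma$, so
$$\mathbb E\alpha_2=\tfrac14\alpha_0+\tfrac9{16}\sigma .$$

For $k=3$, (1) gives $F_3^\tau=1+\frac\sigma2\varphi_2(\tau-\bar s)$, which has mean $1+O(\eta)$. Given the past, $\varphi_3$ has mean $\sigma/2+O(\eta)$, and the selected $\rho$ is independent of it with mean $1/2$. Thus $\mathbb E[\alpha_3\varphi_3]=\frac\sigma4\mathbb E\alpha_2+O(\eta)$.

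Finally, $F_4^\tau=1+\frac\sigma4\alpha_3\varphi_3(\tau-\bar s)$. The claim follows with $\theta=\sigma^2\,\mathbb E\alpha_2/16$. ∎

*Cycles.* The cells form two banks, the *sensor* and the *memory*. A *cycle* is a sensor round followed by a memory round. Let $S$ be a set of $k$ cells of equal weight $w$ in one bank. If they share a target in their round of a cycle, the *direction* of that cycle is $\sigma$ for target $1$ and $-\sigma$ for target $0$.

Put $\gamma=1/5000$. Call $S$ *high* if more than $(\frac12+2\gamma)k$ of its cells are $1$, and *low* if more than that many are $0$.

**Lemma A.2.** *There are constants $\eta,k_0,c_1>0$ with the following property. Let $k\ge k_0$, and run a fixed sequence of at least $1/(\gamma w)$ cycles from any genotype. If all directions are $1$, then $S$ is high in every offspring of the next cycle. If all directions are at most $0$, then $S$ is high in none of them. Each statement fails with probability at most $\exp(-c_1k)$. The same holds for "low" with the directions negated.*

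*Proof.* The proof is an exponential drift argument in the style of [8]. Let $W$ count the ones in $S$, and let $\Delta W$ be its change over one cycle. During a cycle $W$ moves by at most $8$. By Lemma A.1, conditionally on the start of the cycle,
$$\mathbb E\Delta W=w\big[(8+\theta')(k-W)-(8-\theta')W+O(\eta k+1)\big].$$
Here $\theta'\ge5/256\ge96\gamma$ for direction $1$, and $\theta'\le0$ otherwise. The expected number of hits on $S$ is at most $16wk$, so $\mathbb E(\Delta W)^2\le128wk$.

Set $\Phi=(\frac12+5\gamma)k-W$ in the first case and $\Phi=W-(\frac12+\frac\gamma2)k$ in the second. For small $\eta$ and large $k_0$, both cases give $\mathbb E\Delta\Phi\le-16w\Phi$. With $u=\gamma/128$, it follows that
$$\mathbb E\exp(u\Delta\Phi)\le1-16uw\Phi+u\gamma wk .$$
Treat $\Phi\ge\gamma k/8$ and $-k\le\Phi<\gamma k/8$ separately. In both ranges the next value $\Phi'$ satisfies
$$\mathbb E\exp(u\Phi')\le(1-u\gamma wk)\exp(u\Phi)+18uwk\exp(u\gamma k/8).$$
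Initially $\Phi\le k$. After at least $1/(\gamma w)$ cycles, therefore, $\mathbb E\exp(u\Phi)\le(19/\gamma)\exp(u\gamma k/8)$. By Markov's inequality, $\Phi<\gamma k/4$ except with probability $(19/\gamma)\exp(-u\gamma k/8)$. Offspring in the next cycle then have $\Phi<\gamma k/4+8\le\gamma k/2$, which proves both statements. The statement for "low" is symmetric. ∎

*Registers.* Fix an integer $g\ge k_0$ with $\exp(-c_1g\zeta/2)\le1/4$. Let $\Lambda=\lceil C\log(T/\delta)\rceil$ for a large constant $C$. The sensor has $g\Lambda$ cells of weight $w_0$.

The memory follows the logarithmic method of Bentley and Saxe [2]. For each level $j=0,\dots,\lfloor\log T\rfloor$, it has three registers, numbered $0,1,2$. A register consists of $n_j=c_0(2^{j+1}+\Lambda)$ groups of $g$ cells, and each cell has weight $w_j=2^{-j}w_0$.

A register represents $2^j$ answers as follows. Write each answer with two bits, using $00$ for a tie. Append $\Lambda$ zeros, apply the good code, and assign one code bit to each group. To read a register, take a group as $1$ exactly when it is high, and decode.

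The total weight is $O(w_0(\Lambda+\log T))$. It is thus at most $\eta$ for some power of two $w_0=\Theta(1/\Lambda)$. Put $m=\lceil1/(\gamma w_0)\rceil$, so that $\Lambda\le m=O(\Lambda)$.

*Schedule.* Comparison $i$ occupies *tick* $i$, which has two halves of $m$ cycles each. The *known history* consists of the first $i-1$ answers during the first half, and the first $i$ answers during the second half.

All sensor rounds of tick $i$ use the $i$th pair of $A$ and the all-ones target.

Memory rounds use the first untied pair in the known history, with the fitter phenotype first, so that $\sigma=1$. If there is no such pair, they use two copies of a fixed phenotype, so that $\sigma=0$. *Block* $(j,k)$ consists of answers $(k-1)2^j+1,\dots,k2^j$ and belongs to register $k\bmod3$ of level $j$. The target of a register represents its latest complete block in the known history. It is zero if there is no such block.

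Call block $(j,k)$ *usable* in tick $i$ if $\lfloor i/2^j\rfloor-k\in\{1,2\}$. At any time in that tick, the block has been the target of its register for at least the last $2^jm\ge1/(\gamma w_j)$ cycles.

Every answer $a<i\le T+1$ lies in a usable block. To see this, put $d_j=\lfloor i/2^j\rfloor-\lceil a/2^j\rceil$. Then $d_0\ge1$, and $d_j\ge3$ implies $d_{j+1}\ge1$. Also, $d_j\ge1$ implies $2^j\le T$. The largest $j$ with $d_j\ge1$ therefore has $d_j\in\{1,2\}$.

*The encoding.* Given $x$, determine the tick $i$ from the number of ones, and read the first $i-1$ answers from usable blocks. In the second half of the tick, also read answer $i$ from the sensor: $1$ if it is high, $-1$ if it is low, and $0$ otherwise. Replay $A$ to obtain the current round, and return the phenotype given by the color of $x$.

In generation $G=16mT+1$, which begins tick $T+1$, return the output of $A$ instead. If decoding fails, or the number of ones is outside $1,\dots,G$, return a fixed phenotype.

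*Correctness.* Consider the *informed* process, whose rounds are specified by the true answers. Its sequence of rounds is deterministic, so Lemma A.2 applies. It agrees with the process under the encoding until some offspring is read incorrectly.

Fix a cycle and a usable block. If the block contains an untied answer, then $\sigma=1$ has held ever since the block became the target. Otherwise its codeword is zero by linearity, and $\sigma\in\{0,1\}$. In both cases, groups with target $1$ have had direction $1$, and groups with target $0$ have had direction at most $0$.

Suppose more than $\zeta n_j$ groups are misread in some offspring. Then at least $\zeta n_j/2$ of them share a target, and their union violates Lemma A.2. A union bound over sets of groups bounds the probability by $2^{n_j}4^{-n_j}\le2^{-\Lambda}$.

In the second half of a tick, the sensor has had the true answer as its direction for at least $m$ cycles. It is therefore misread in a given cycle with probability at most $2\cdot4^{-\Lambda}$.

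The first generation of each sensor round evaluates both members of the current pair with probability $3/8$, independently. A tick fails to do so with probability at most $(5/8)^{2m}\le2^{-\Lambda}$. The total failure probability is $O(T\Lambda^22^{-\Lambda})$, which is at most $\delta/2$ for large $C$.

Finally, take $L$ to be the least power of two that realizes the label distribution exactly and is at least $4G^2/\delta$. Then $L=\mathrm{poly}(T/\delta)$. The real process agrees with the idealized one unless a mutation hits a position that is already $1$. This has probability at most $2G^2/L\le\delta/2$. ∎

### Proof of Theorem 4.2

A *step* crosses two parents repeatedly until a child meets a stated condition.

**Lemma A.3.** *For $b\ge1$ and $q\ge2$, genotypes of length $L=b\,q^{O(1)}$ can be read as strings of $b$-bit symbols so that the following holds. A crossover breeder with founders $0^L,1^L$ and four survivors can write any $q$ symbols in $O(q)$ steps, each with a condition of probability at least $4^{-b}$. Before it needs to know the next symbol, it holds two parents whose child reads as the symbols written so far, then a uniformly random symbol, then an arbitrary suffix.*

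*Proof.* The genome has $b$ disjoint lanes, one for each bit of a symbol. Crossover acts independently on them. It suffices to describe one lane, with a fixed schedule and conditions of probability at least $1/4$.

Let $k=\lceil\log q\rceil$. Bits are written in phases of $k$. The lane has an *archive* with one position for each pair of a phase number and a $k$-bit word, which is at most $4^k$ positions. It also has regions $R_1,\dots,R_k$, where
$$|R_i|=2^{20+(2k+1)+22(i-1)} .$$
To read the lane, list the words marked by ones in the archive in order of phase, and append the parities of $R_1,\dots,R_k$.

A pair of genotypes is *$d$-balanced* on a region if the number of positions there at which they differ is within $2^{3d/4}$ of $2^d$. Suppose one member of the pair is replaced by a child. Each difference then survives independently with probability $1/2$. The new pair is $(d-1)$-balanced unless this binomial count deviates from its mean by more than
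$$(2^{-3/4}-\tfrac12)2^{3d/4}\ge0.09\cdot2^{3d/4}.$$
The variance is at most $2^{d-1}$, so by Chebyshev's inequality the deviation has probability at most $62\cdot2^{-d/2}$. Over distinct $d\ge21$, these bounds sum to less than $1/2$. Hence any regions with distinct indices $d\ge21$ all *stay balanced*, with their indices lowered by one, with probability at least $1/2$.

A phase starts with a genotype $x$ whose archive marks exactly the earlier words and whose regions are zero. The breeder keeps $x$, $1^L$, and a working pair $(P,P')$.

*Preparation.* Set $(P,P')=(x,1^L)$. For $2k+1$ steps, replace $P'$ by a child that at least halves the number of archive differences and keeps all regions balanced. These events concern disjoint positions, and each has probability at least $1/2$. Afterwards both parents have the archive of $x$, and $R_i$ is $(20+22(i-1))$-balanced.

*Writing bit $i$.* Suppose the parents agree on the archive and on $R_1,\dots,R_{i-1}$, and that $R_i$ is $20$-balanced. They differ somewhere in $R_i$, so a child has uniformly random parity there, as required.

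Replace $P$ by a child with the desired parity. Then, for $21$ steps, replace $P'$ by a child that at least halves the number of differences on $R_i$. In all $22$ steps, also require the later regions to stay balanced. There were fewer than $2^{21}$ differences on $R_i$, so none remain. If $i<k$, then $R_{i+1}$ is now $20$-balanced.

*Archiving.* Let $p$ be the archive position of the word just written, and reset $(P,P')=(x,1^L)$. Repeatedly replace $P'$ by a child that has a one at $p$ and at most half as many other differences from $x$. The lane has length $2^{O(k)}$, so after a fixed number $O(k)$ of steps, $P'$ is $x$ with position $p$ set. This genotype starts the next phase.

Each of the $\lceil q/k\rceil$ phases takes $O(k)$ steps. ∎

To prove Theorem 4.2, take $b=3$ and $q=T+1$, with symbols for the three answers and for two markers. The encoding reads the answers $h$ that precede the first marker. It returns $y_h$ for one marker and $y'_h$ for the other, and a fixed phenotype whenever this is undefined.

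For each comparison, the breeder uses two extra steps to obtain a child with each marker in the next position. It compares their fitness and writes the answer. One last step produces the output. There are $O(T)$ steps, and each takes at most $64$ evaluations in expectation. ∎

## B Proofs for Section 5

### Proof of Theorem 5.1

Both parts follow from one trade-off.

**Proposition B.1.** *There is an absolute constant $c>0$ such that the following holds for large $n$, $n\le N\le n^{1.1}$, and $1\le D\le N$. Suppose that, with probability at least $2^{-\sqrt n}$, an asexual breeder with at most $n^2$ founders solves HPC within $N$ evaluations while using at most $D$ offspring as parents. Then*
$$D\log\frac{4N}D\ \ge\ \frac{c\,n\log n}{\log\big((N/n)\log n\big)} .$$

*Proof.* By averaging, fix the encoding, the founders, and the breeder's coins. The remaining randomness, with law $P$, consists of $z$ and independent draws $\xi_1,\dots,\xi_N\sim\nu$. At time $i$, the breeder either evaluates a founder or adds $\xi_i$ to a parent that it has already chosen. Set
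$$\ell=\log(2N),\quad r=\lceil2^{16}(N/n)^2\ell\rceil,\quad J=\lfloor\log_r n^{1/4}\rfloor,\quad K=r^J,\quad B=\lfloor n/K\rfloor .$$
For large $n$, $J\ge1$ and $KB\ge n/2$. Split the first $KB$ bits of $z$ into $B$-bit words $Z=(Z_1,\dots,Z_K)$.

*Fixing the genealogy.* In a successful run, let $\tau_t$ be the first time at which a fitness of at least $tB$ is seen, and let $v_t$ be the individual evaluated then. Put $\tau_0=0$. *Epoch* $t$ is the time interval $(\tau_{t-1},\tau_t]$, which may be empty.

Take the union of the ancestral lines of $v_1,\dots,v_K$. Cut this forest at every branch point, and after the last birth of each line in each epoch. This leaves at most $2K^2$ disjoint paths of births, called *pieces*. Each piece lies within one epoch.

The *shape* of the run records:

- the times $\tau_t$;
- for each piece, its length, its first and last birth times, and the piece or founder that precedes it;
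- for each $t$, the piece or founder at which the line of $v_t$ ends.

There are $2^{O(K^2\log n)}$ shapes. For some shape, the event that the run succeeds as assumed and has that shape has probability at least $2^{-\Delta}$, where
$$\Delta=O(\sqrt n\log n)=o(B).$$
Let $Q$ be $P$ conditioned on this event, so that $Q\le2^\Delta P$. All entropies and mutual informations below are taken under $Q$, where the shape is constant.

For a piece $\pi$, let $U_\pi$ be its list of mutations, and let $S_\pi$ be the multiset of mutations on its line before it. For $e\le t$, let $S^{t,e}$ be the multiset of mutations on the line of $v_t$ up to the end of epoch $e$. The sign $+$ denotes union of multisets. Let $R_m$ be the multiset of the first $m$ terms of a further independent sequence of draws from $\nu$.

**Step 1: Selection supplies limited information.** The claim is
$$\sum_\pi I(U_\pi;S_\pi,Z)\le D\log(4N/D)+K\log N+\Delta.\tag{2}$$

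The pieces contain $d\le D+K$ births, since each of these offspring is a parent or is some $v_t$. Fix $z$, the set of these $d$ birth times, and candidate lists $u=(u_\pi)$. Let $\nu(u)$ be the product of the probabilities of their entries.

Reveal $\xi_1,\xi_2,\dots$ in order. At each of the $d$ times, the entry of $u$ that the draw must equal is determined before the draw. Either the shape says that a given piece starts at that time, or the entry is the one after that of the chosen parent.

Consider the running product of $\mathbf 1[\xi_i=\text{required entry}]/\nu(\text{required entry})$, set to zero upon any inconsistency. It is a nonnegative supermartingale. It ends at $1/\nu(u)$ if the run has the given shape, times, and lists. That event therefore has probability at most $\nu(u)$.

Sum over the $\binom Nd\le(4N/D)^DN^K$ sets of times. Under $Q$, the pair $(Z,(U_\pi))$ has density at most $2^\Delta\binom Nd$ with respect to the product of the uniform law and $\nu^{\otimes d}$. Its relative entropy from that product is thus at most the right side of (2).

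Now expand this relative entropy by the chain rule, taking $Z$ first and ancestors before descendants. The term for $\pi$ is at least the mutual information between $U_\pi$ and the preceding variables. Those variables determine $(S_\pi,Z)$, which proves (2).

**Step 2: Noise destroys little information in total.** For $s<t$,
$$I(Z_{(s,t]};\,S^{t,t}+R_m\mid Z_{\le s})\ \ge\ (t-s)B-\Delta-m\ell.\tag{3}$$

Since mutations commute and the founder is fixed, $S^{t,t}$ determines the genotype of $v_t$, and hence $Z_{\le t}$. Given $S^{t,t}+R_m$, there are at most $\binom{N+m}m\le(2N)^m$ possibilities for $S^{t,t}$. Moreover, $Q\le2^\Delta P$ gives $H(Z_{\le t})\ge tB-\Delta$. Therefore $H(Z_{(s,t]}\mid Z_{\le s})\ge(t-s)B-\Delta$, and (3) follows.

**Step 3: Noise hides recent information.** For $s<e\le t$, $m\ge1$, and $M=\tau_e-\tau_s$,
$$I(Z_{(s,e]};\,S^{t,e}+R_m\mid Z_{\le s})\ \le\ \Delta+2M^2/m.\tag{4}$$

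Put $Z'=Z_{(s,e]}$ and $W=(Z_{\le s},\xi_1,\dots,\xi_{\tau_s})$. All fitness values before time $\tau_s$ are less than $sB$, so they can be computed from $Z_{\le s}$. Hence $W$ determines every choice of parent up to time $\tau_s$. Together with the shape, it determines $S^{t,s}$.

Write $S^{t,e}=S^{t,s}+U$, where $U$ has a fixed size $k\le M$. Let $V$ list $U+R_m$ in uniformly random order. The left side of (4) is at most $I(Z';W,V)$. This is at most the relative entropy of $(Z',W,V)$ from
$$\Pi=P_{Z'}\otimes P_W\otimes\nu^{\otimes(k+m)} .$$

Let $g_j$ be the joint density of $Z'$, $W$, and the first $j$ elements of a random ordering of $U$, with respect to $P_{Z'}\otimes P_W\otimes\nu^{\otimes j}$. The elements of $U$ are among the $M$ draws made in $(\tau_s,\tau_e]$. Under $P$, these draws, $Z'$, and $W$ are independent. Summing over ordered $j$-tuples of times gives
$$g_j\le2^\Delta\,\frac{M(M-1)\cdots(M-j+1)}{k(k-1)\cdots(k-j+1)}=2^\Delta\binom Mj\Big/\binom kj .$$

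The density $\psi$ of $(Z',W,V)$ with respect to $\Pi$ is the average of $g_k(Z',W,V_A)$ over the $k$-subsets $A$ of the $k+m$ places. Suppose $|A\cap A'|=j$. Integrating out the places outside the intersection shows that the product of the two corresponding terms has $\Pi$-expectation $\mathbb E_\Pi g_j^2\le\sup g_j$.

Two independent random $k$-subsets meet in $j$ places with probability at most $\binom kj\big(\frac k{k+m}\big)^j$. Thus
$$\mathbb E_\Pi\psi^2\le2^\Delta\sum_j\binom Mj\Big(\frac k{k+m}\Big)^j\le2^\Delta\exp(M^2/m).$$
By Jensen's inequality, the relative entropy is at most $\log\mathbb E_\Pi\psi^2$. This proves (4).

**Step 4: Different scales are paid for separately.** For $0\le j\le J$, partition $\{1,\dots,K\}$ into consecutive *$j$-blocks* of length $r^j$, and put $m_j=\lfloor r^jB/(8\ell)\rfloor$. For $a<e$, let $j(a,e)$ be the least $j$ such that $a$ and $e$ lie in the same $j$-block.

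For a piece $\pi$ in epoch $e$ and for $a<e$, define
$$Y_a=S_\pi+R_{m_{j(a,e)}},\qquad \Gamma(a,\pi)=I(Z_a;U_\pi\mid Y_a,Z_{<a})\ge0 .$$
The noise size is nonincreasing in $a$. Hence $Y_1,\dots,Y_{a-1}$ are obtained from $Y_a$ by adding draws that are independent of $(Y_a,Z,U_\pi)$. Conditioning on them leaves $\Gamma(a,\pi)$ unchanged. The chain rule along $Y_1,Z_1,Y_2,Z_2,\dots$ now gives
$$\sum_{a<e}\Gamma(a,\pi)=\sum_{a<e}I(Z_a;U_\pi\mid Y_{\le a},Z_{<a})\le I(U_\pi;Y_{<e},Z_{<e})\le I(U_\pi;S_\pi,Z).\tag{5}$$
Also, $Y_a+U_\pi$ is a function of $(Y_a,U_\pi)$, so
$$I(Z_a;Y_a+U_\pi\mid Z_{<a})-I(Z_a;Y_a\mid Z_{<a})\le\Gamma(a,\pi).\tag{6}$$

**Step 5: Every scale costs $\Omega(n)$.** Fix $1\le j\le J$. For each $a$, let $t(a)$ be the end of its $j$-block, and let $e(a)$ be the end of its $(j-1)$-block. Put
$$\iota(a,e)=I(Z_a;\,S^{t(a),e}+R_{m_j}\mid Z_{<a}).$$
Apply (3) and the chain rule to each $j$-block. This gives
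$$\sum_a\iota(a,t(a))\ge\tfrac78KB-K\Delta .$$

Call a $(j-1)$-block *slow* if its epochs last more than $8r^{j-1}N/K$ time units in total. At most one eighth of these blocks are slow, so they contribute at most $KB/8$ to $\sum_a\iota(a,e(a))$.

Any other $(j-1)$-block has duration $M\le16r^{j-1}BN/n$. Since $m_j\ge r^jB/(16\ell)$, inequality (4) bounds its contribution by
$$\Delta+\frac{2^{13}(N/n)^2\ell}{r}\,r^{j-1}B\ \le\ \Delta+\tfrac18r^{j-1}B .$$
Consequently,
$$\sum_a\big[\iota(a,t(a))-\iota(a,e(a))\big]\ \ge\ \tfrac58KB-2K\Delta\ \ge\ n/4 .$$

Telescope the difference for $a$ over the pieces on the line of $v_{t(a)}$ whose epochs $e$ lie in $(e(a),t(a)]$. All of these have $j(a,e)=j$, so (6) bounds each increment by $\Gamma(a,\pi)$. A pair $(a,\pi)$ occurs for at most one $j$. Summing over $j$ and applying (5) and (2) yields
$$Jn/4\ \le\ D\log(4N/D)+K\log N+\Delta .$$
The last two terms are $o(n)$. Moreover, $J\ge\log n/(8\log r)$ and $\log r=O(\log((N/n)\log n))$. This proves the proposition. ∎

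For part 1 of Theorem 5.1, take $D=N=\lfloor\varepsilon n\log n/\log\log n\rfloor$. The proposition would give $2N\ge cn\log n/(2\log\log n)$, which is false for a small constant $\varepsilon$.

For part 2, let $\mu$ be the number of survivors, and let $G=\lfloor\varepsilon n\log n/\log^2\lambda\rfloor$. Take $N=\lambda G$ and $D=\mu G$. Then $n\le N\le n^{1.1}$ and $(N/n)\log n\le\lambda^3$ for large $n$. The proposition would give $\mu G\log(4\lambda)\ge cn\log n/(3\log\lambda)$, which is false for small $\varepsilon=\varepsilon(\mu)$. ∎

### Proof of Theorem 5.2

Put $b=\lfloor(\log\lambda)/8\rfloor$, $r=2^b$, $q=\lceil n/b\rceil$, and $J=\lfloor\log_rq\rfloor$. Regard $z$ as $q$ symbols in $\mathbb F_2^b$, ignoring any surplus bits of the last symbol.

*Registers.* Each level $j=0,\dots,J$ has $r$ registers, whose cells hold symbols. A level-0 register has one cell. For $j\ge1$, a register has $c_0r^j$ cells and stores $r^j$ symbols, using $b$ interleaved copies of the good code. It can be decoded when at most a $\zeta$ fraction of its cells are wrong.

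A uniformly random genome position is labeled by a uniform register, a uniform cell in that register, and a uniform symbol. The value of a cell is the sum of the symbols at those of its positions that are $1$. Take $L$ to be a sufficiently large polynomial in $n$ that realizes this distribution. With probability $1-o(1)$, no mutation in the run hits a $1$. As before, mutations may then be treated as independent labels, and the number of ones gives the generation.

*Schedule.* Each new symbol is learned in one *probe* generation, assigned to the next free level-0 register. Whenever all $r$ registers of a level are occupied, their contents are copied to the next free register of the level above, and they become free. A copy into a register with $k$ cells takes $k$ generations, all assigned to that register. The schedule is fixed, and its length is at most
$$q+c_0qJ=O(n\log n/\log^2\lambda).$$

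*The encoding.* A genotype with $t$ ones is mapped to $\bot$ unless every register has as many ones as there are generations up to $t$ assigned to it. If this test is passed, there are two cases:

- In a probe, the phenotype is the decoded prefix followed by the probed cell, padded with zeros or cut to $n$ bits.
- In generation $s$ of a copy, the phenotype is $0^n$ if the destination differs from the required codeword in at most $\max(k-s,\zeta k)$ cells. Otherwise it is $\bot$.

Genotypes not covered by these rules are mapped to $\bot$.

*Correctness.* Call an offspring *good* if its phenotype is not $\bot$ and, in a probe, its new symbol is correct. Suppose all parents so far have been good. A good offspring then changes only the assigned register, and it is fitter than every offspring that is not good.

A mutant is good with probability at least $\zeta/(r^2(J+1))$. In a probe, it suffices to add one particular symbol to the assigned cell. In a copy with more than $\zeta k$ wrong cells, it suffices to correct any one of them. In a copy with at most $\zeta k$ wrong cells, it suffices to add the zero symbol anywhere in the register.

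Since $r^2\le\lambda^{1/4}$ and $\lambda\ge\log^3n$, a generation has no good offspring with probability $\exp(-\Omega(\log^{5/4}n))$. By a union bound, all parents are good with probability $1-o(1)$. The last probe then evaluates $z$. ∎

### Proof of Theorem 5.3

Apply Lemma A.3 with $b=\max(1,\lfloor(\log\lambda)/2\rfloor)$ and $q=\lceil n/b\rceil$. The phenotype is the string read from the genotype, padded or cut to $n$ bits.

To learn symbol $i$, the breeder takes one extra step, crossing its working pair until a child has fitness at least $\min(ib,n)$. Each child succeeds with probability at least $2^{-b}$. The breeder then writes that child's $i$th symbol.

Every step ends in a given generation with probability at least $1-(1-4^{-b})^\lambda\ge1/4$. The expected number of generations is therefore $O(q)=O(n/\log(2\lambda))$.

For the lower bound, let $v$ be the best fitness seen so far, with $v=-1$ initially. Given the history, the target bits after position $v+1$ are uniform. Each member of the next batch thus has fitness at least $v+1+i$ with probability at most $2^{-i}$. The expected increase of $v$ is at most
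$$\sum_{i\ge0}\min(1,\lambda2^{-i})\le\log\lambda+3 .$$
By Markov's inequality, reaching fitness $n$ with probability $1/2$ takes at least $n/(2\log\lambda+6)$ batches. ∎
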